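\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\done}{\hfill$\square$}

\title{The cost of supervised variable selection before a model-free test of treatment effect heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a correctly specified regression model of fixed dimension, the covariates of a randomised trial can be screened on their main effects at no cost to a later test for treatment interaction.
We ask when this remains true without a model.
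The null hypothesis says only that all patients have the same mean treatment difference, and the test must be asymptotically valid after every selection rule, without being told the rule.
We assume fair-coin allocation, bounded covariates and bounded eighth moments, and we measure the local efficiencies $e_1$ of screening and $e_2$ of testing at a working outcome distribution.
With $n$ patients and $p=o(n)$ covariates, an explicit procedure attains $e_1=e_2=1$.
This range is sharp when the covariates are not strongly collinear and the outcome takes at least three values in some arm, or is binary with a non-zero treatment effect.
For asymptotically isotropic designs, such as $p\gg n$ independent balanced markers, we determine the exact trade-off between $e_1$ and $e_2$ over all ways of releasing data to the analyst.
For normal outcomes with a common variance it implies $e_1+\kappa^2e_2\le1$, with best possible constant $\kappa^2\approx0.735$.
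In that setting sample splitting can be improved, but by a factor of at most about $1.36$.
\end{abstract}

\section{Introduction}

Randomised controlled trials often record far more baseline variables than can usefully be tested for interaction with treatment.
An attractive remedy is to let the outcomes point to the prognostic variables, or to a risk score, and to look for treatment effect heterogeneity (TEH) only there.
The same outcomes are then used twice, and the question is what the first use costs the second.

Wu and Holmes \cite{wu} argue that it costs nothing.
In a correctly specified generalised linear model of fixed dimension, the additive fit is asymptotically independent of the estimated interactions under the null hypothesis.
The same independence supports two-stage tests in genetics \cite{kooperberg,dai}.
Wu and Holmes use it to justify internal risk models \cite{burke}, and they propose that flexible machine learning methods do the screening.

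Such methods are most wanted when there are many covariates and no trusted model.
The hypothesis of interest is then the \emph{weak} null, that the mean treatment effect does not depend on the covariates.
Treatment may still change the spread or the shape of the outcome distribution, and this can destroy the independence even with one covariate.
For example, when the mean effect is zero, the covariance between a patient's outcome and that outcome signed by arm is half the difference between the two arm variances.

Sample splitting \cite{cox} is valid under the weak null for any screening method, and it underlies general procedures for TEH \cite{watson,chernozhukov}.
Its drawback is that each patient serves only one stage.
Randomised response, data fission and data thinning \cite{tian,rasines,leiner,neufeld} divide the information more finely.
Their guarantees rest on a parametric family, or on limit theorems that restrict the dimension or the selection rule.
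Randomisation tests can avoid splitting when the null hypothesis is sharp \cite{zheng}.
Cross-fitting reuses every patient, but its calibration requires conditions on the learner \cite{fava,he}.
To our knowledge, neither the range in which screening is free under the weak null, nor its least possible cost outside that range, has been determined.

This article addresses both questions for trials with fair-coin allocation, bounded covariates and bounded eighth moments.
We ask for the protection that sample splitting gives: the analyst may do anything with the data released, and the test is told only the final choice.
Efficiency is measured locally, at a working outcome distribution.
Theorem \ref{th:free} gives an explicit procedure for $p=o(n)$ covariates in which neither stage loses efficiency.
Theorem \ref{th:threshold} shows that no procedure can do this when $p$ is of order $n$ or larger, unless the covariates are strongly collinear or the outcome has a special two-point form.
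Theorem \ref{th:frontier} gives the whole trade-off for asymptotically isotropic designs, together with masks that approach every point of it.

The constructions use inverse probability weighting \cite{horvitz} and self-normalisation of conditionally centred sums, an idea from the theory of random fields \cite{comets,deb}.
The impossibility proofs hide null distributions inside a mixture, in the spirit of \cite{shah}.

\section{Screening on main effects without an outcome model}

\subsection{Analysis scheme}

Patient $i$ has record $Z_i=(T_i,Y_i)$, where the allocation $T_i\in\{0,1\}$ is a fair coin and $Y_i$ is a real outcome.
The $n$ records are independent, and we write $\tau_i=2T_i-1$.
The covariates form a fixed $n\times p$ matrix $X$.
Its columns $X_j$ have sum $0$ and squared length $n$, and its entries are bounded by a constant.
All limits are taken as $n\to\infty$, with $p$ and $X$ depending on $n$.

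The null hypothesis is that, for some unknown $\theta$,
\begin{equation}
\E[Y_i\mid T_i=1]-\E[Y_i\mid T_i=0]=\theta\qquad(i=1,\dots,n).
\label{eq:null}
\end{equation}
The outcome distributions may otherwise vary freely between patients.
A \emph{null sequence} is a sequence of such trials with $\sup_{n,i}\E Y_i^8<\infty$.

\subsubsection{First stage: release and selection}

The analyst receives $X$ and a release $W$, which may be any randomised function of the whole dataset.
The analyst then chooses a covariate and a direction of interaction, that is, an element $\hat x=\hat x(W)$ of the list $\D=(\pm X_1,\dots,\pm X_p)$.
The rule $\hat x$ is unrestricted and may embody outside knowledge of the patients.

\subsubsection{Second stage: testing the selected interaction}

For each $x\in\D$ a statistic $N_x$ is computed from the full data and any randomness used in the release.
It gives the one-sided p-value $1-\Phi(N_x)$, where $\Phi$ is the standard normal distribution function and $\phi$ will denote its density.
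Any p-value can be written in this way.
A \emph{scheme} consists of $W$ and the $N_x$.
It is \emph{valid} if
\[
\limsup_n\PP(N_{\hat x}>z)\le1-\Phi(z)
\]
for every $z$, every null sequence and every sequence of selection rules.

\subsubsection{Efficiency of the two stages}

Fix a working law $P_*$ for a single record, with fair allocation, arm means $\mu_0,\mu_1$, positive arm variances $\sigma_0^2,\sigma_1^2$ and a finite eighth moment.
A scheme may be tuned to $P_*$, but it must be valid whether or not $P_*$ is correct.
A subscript $*$ indicates that all records have law $P_*$.
Define
\[
S(Z)\propto\frac{Y-\mu_T}{\sigma_T^2},\qquad g(Z)\propto\tau(Y-\mu_T),
\]
each scaled by a positive constant to have unit variance.
The functions $1,\tau,S,g$ are orthonormal under $P_*$.
The function $S$ is the score for a main effect, which moves both arm means equally, and $g$ is the efficient score for their difference.

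The fraction of Fisher information about a main effect that $W$ retains, averaged over covariates, is
\[
e_{1,n}=\frac1p\sum_{j=1}^p\Var_*\Big(\E_*\Big[n^{-1/2}\sum_iX_{ij}S(Z_i)\,\Big|\,W\Big]\Big).
\]

For the second stage, let $t\mapsto P_t$ be a path of laws with fair allocation and $P_0=P_*$, differentiable in quadratic mean with score $g$.
Under $Q_{x,h}$, patient $i$ has law $P_{hx_i/\sqrt n}$.
For normal outcomes with a common variance one can take the usual linear interaction model.
Without selection, the efficient statistic is
\[
\Delta_x=n^{-1/2}\sum_ix_ig(Z_i),
\]
which is asymptotically $\mathcal N(h,1)$ under $Q_{x,h}$.

We call $(e_1,e_2)\in[0,1]^2$ \emph{attainable} if some valid scheme has $\liminf_n e_{1,n}\ge e_1$ and
\begin{equation}
\liminf_n\frac1{2p}\sum_{x\in\D}Q_{x,h}(N_x>z)\ge\Phi(h\sqrt{e_2}-z)
\quad\text{for all }h\ge0,\ z\in\mathbb R.
\label{eq:eff}
\end{equation}
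Thus the two stages are worth $e_1n$ and $e_2n$ patients.
Sample splitting gives $e_1+e_2=1$.
Screening is \emph{free} if $(1,1)$ is attainable.

\subsection{Two ways of releasing the outcomes}

\subsubsection{Releasing a noisy additive fit}\label{sec:fit}

Let $H$ be the orthogonal projection onto the column space of $X$, and suppose that $\rho=\operatorname{rank}(X)/n\to0$.
Choose $\delta\to0$ with $\delta\ge\rho^{1/100}$; we have not optimised this exponent.
Let $\tilde S_i$ be any function of $Z_i$ such that
\[
|\tilde S_i|\le\delta^{-1/2},\qquad \tilde S_i=0\ \text{ if }H_{ii}>\sqrt\rho .
\]
The \emph{default} choice for the patients with $H_{ii}\le\sqrt\rho$ is $S(Z_i)$ clipped at $\pm\delta^{-1/2}$.
With an independent $\xi\sim\mathcal N_n(0,\Id)$, release
\[
W=H(\tilde S+\sqrt\delta\,\xi).
\]

Here the analyst can be given more freedom than the choice of one covariate.
For a fixed $K$, the analyst returns scores $x_i\in\mathbb R^K$ with $\sum_ix_i=0$, and outcome predictions $m_i$.
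These may be any functions of $W$ that are bounded by a constant.
Examples are $K$ selected covariates, or a risk score or principal components after clipping and centring.

The test weights each patient by the likelihood ratio that removes that patient's contribution to $W$.
Put
\[
d_{il}=\frac{H_{il}\tilde S_i\tilde S_l}{\delta},\qquad
w_i=\exp\Big\{-\frac{\tilde S_i(H\xi)_i}{\sqrt\delta}-\frac{d_{ii}}2\Big\},\qquad
M_{il}=\begin{cases}1,&i=l,\\1-\exp(-d_{il}),&i\ne l.\end{cases}
\]
With a further independent $\zeta\sim\mathcal N_K(0,\Id)$, compute
\begin{gather*}
\hat r_i=\tau_i(Y_i-m_i)-\frac1n\sum_l\tau_lY_l,\qquad
\hat\psi_i=n^{-1/2}x_iw_i\hat r_i,\\
\hat U=\sum_i\hat\psi_i+\sqrt\delta\,\zeta,\qquad
\hat V=\sum_{i,l}M_{il}\hat\psi_i\hat\psi_l\tp+\delta\,\Id,\qquad
N=\hat V^{-1/2}\hat U.
\end{gather*}
The matrix $\hat V$ is positive definite for all large $n$.
A global test refers $\|N\|^2$ to $\chi^2_K$.
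Once $H$ is known, the calculation takes $O(n^2)$ operations and involves no refitting.
The \emph{default scheme} uses the default $\tilde S$, with $K=1$, $x\in\D$ and $m_i=(\mu_0+\mu_1)/2$.

\subsubsection{Masking individual records}\label{sec:mask}

A \emph{mask} consists of finitely many functions $k_1,\dots,k_L$ of a record, each bounded away from zero, with $\sum_\ell k_\ell\le1$, and constants $a_\ell\ge0$ and $m_\ell$.
Independently for each patient, the analyst is shown only the letter $\ell$ with probability $k_\ell(Z_i)$.
With the remaining probability the analyst is shown $Z_i$ itself.

If the record was shown, set $\psi_i(\vartheta)=0$.
If the letter $\ell$ was shown, set
\[
\psi_i(\vartheta)=\frac{x_i}{\sqrt n}\,\frac{a_\ell}{k_\ell(Z_i)}\{g(Z_i)-\vartheta-m_\ell\tau_i\}.
\]
The parameter $\vartheta$ stands for the unknown overall effect, and we remove it as in \cite{berger}.
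With $\bar g=n^{-1}\sum_ig(Z_i)$, $\delta=n^{-1/10}$ and an independent standard normal $\zeta$, take
\begin{equation}
N_x=\min_{|\vartheta-\bar g|\le n^{-1/4}}
\frac{\sum_i\psi_i(\vartheta)+\sqrt\delta\,\zeta}{\{\sum_i\psi_i(\vartheta)^2+\delta\}^{1/2}}.
\label{eq:maskstat}
\end{equation}
Sample splitting is the case of one letter with constant $k_1$.

\section{Theory}

The first result is a model-free counterpart of the independence theorem in \cite{wu}.

\begin{theorem}\label{th:free}
Suppose that $\operatorname{rank}(X)=o(n)$, and use the procedure of section \ref{sec:fit}.
\begin{enumerate}
\item[(a)] For every null sequence and every analyst, $N$ converges in law to $\mathcal N_K(0,\Id)$.
This also holds conditionally on any events determined by $W$ whose probabilities are bounded away from zero.
\item[(b)] The default scheme attains $(e_1,e_2)=(1,1)$.
\item[(c)] Let $K=1$, and consider a null sequence in which each $Y_i-\theta T_i$ is independent of $T_i$ and $\tilde S_i$ is a function of $Y_i-\theta T_i$.
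With $r_i=\tau_i(Y_i-m_i)-\theta/2$, for every analyst,
\[
\hat U=n^{-1/2}\sum_ix_ir_i+o_P(1),\qquad \hat V=n^{-1}\sum_ix_i^2r_i^2+o_P(1).
\]
\end{enumerate}
\end{theorem}
Proof: See Web Appendix A.

\medskip
Part (c) allows arbitrary main effects and a score fitted to $W$.
It says that under its conditions, and hence under contiguous alternatives, the correction leaves the ordinary interaction score and its variance estimate asymptotically unchanged.

For the converse, put
\[
G=\frac{XX\tp}{p},\qquad
\gamma_n=\frac1{\op G}=\frac{p}{n\,\lambda_{\max}(X\tp X/n)}.
\]
Since $\tr G=n$, we have $\gamma_n\le\operatorname{rank}(X)/n\le1$.
Orthogonal covariates give $\gamma_n=p/n$.
The outcome distribution enters through
\[
\kappa_0=\min_{c_0,c_1,c_2}\E_*|gS-c_0-c_1\tau-c_2g|.
\]

\begin{theorem}\label{th:threshold}
Every attainable pair satisfies
\[
\sqrt{1-e_1}+\sqrt{1-e_2}\ \ge\ \kappa_0\limsup_n\gamma_n .
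\]
The constant $\kappa_0$ is positive if, under $P_*$, the outcome has at least three support points in some arm, or is a $0/1$ variable with $\mu_0\ne\mu_1$.
\end{theorem}
Proof: See Web Appendix B.

\medskip
If $\lambda_{\max}(X\tp X/n)=O(1+p/n)$, then $\gamma_n$ is at least a constant multiple of $p/(n+p)$.
The two theorems therefore meet.

\begin{corollary}\label{cor:iff}
Suppose that $\kappa_0>0$ and $\lambda_{\max}(X\tp X/n)=O(1+p/n)$.
Then screening is free if and only if $p/n\to0$.
\end{corollary}

We call the design \emph{asymptotically isotropic} if $\gamma_n\to1$.
For example, let the columns be independent and uniform among balanced $\pm1$ vectors.
The standard bound for sub-Gaussian sample covariances \cite[section 4.7]{vershynin} gives $\op G=1+O_P(\sqrt{n/p}+n/p+1/n)$.
Such designs typically satisfy the eigenvalue condition of corollary \ref{cor:iff}, and are asymptotically isotropic when $p/n\to\infty$.
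The design listing all balanced subgroups is also asymptotically isotropic.

For these designs the trade-off reduces to a convex problem about one patient.
For $\lambda>0$ let
\begin{equation}
\Gamma(\lambda)=\inf\Big\{\E_*u:\ u\ge0,\ \
\E_*\Big[|g-m\tau|\sqrt{u+\lambda(S-\beta)^2}\Big]\ge1\ \text{ for all }m,\beta\in\mathbb R\Big\},
\label{eq:gamma}
\end{equation}
where $u$ ranges over integrable functions of a record.

\begin{theorem}\label{th:frontier}
Suppose that $\gamma_n\to1$.
\begin{enumerate}
\item[(a)] The closure of the set of attainable pairs is
\[
\big\{(e_1,e_2)\in[0,1]^2:\ e_2\le\lambda(1-e_1)+\Gamma(\lambda)\ \text{ for all }\lambda>0\big\}.
\]
The masks of section \ref{sec:mask} attain pairs arbitrarily close to each of its points.
\item[(b)] Let $\kappa=\inf_{m,\beta}\E_*\big[|g-m\tau|\,|S-\beta|\big]$.
Every attainable pair satisfies
\[
e_1+\kappa^2e_2\le1,
\]
and $\kappa^2$ cannot be replaced by a larger constant.
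\end{enumerate}
\end{theorem}
Proof: See Web Appendix C.

\medskip
The upper bound covers releases that pool patients, use the covariates or use the allocations.
None of them does better than masking each record separately.

\section{A worked example: normal outcomes}

Let the working law be normal with a common variance in the two arms.
Then $S=\varepsilon$ and $g=\tau\varepsilon$, where $\varepsilon$ is standard normal and independent of $\tau$.

\begin{corollary}\label{cor:normal}
Suppose that $\gamma_n\to1$ and that $P_*$ is normal with a common variance.
Then $\kappa=4q\phi(q)\approx0.857$, where $q=\Phi^{-1}(3/4)$.
As $e_1\to0$, the infimum of $1-e_2$ over attainable pairs $(e_1,e_2)$ is of exact order $e_1^{3/2}$.
\end{corollary}
Proof: See the end of Web Appendix C.

\medskip
Since $\kappa<1$ and the closed region is convex, every split with $0<e_1<1$ can be strictly improved.
The gain in $e_2$ is at most a factor $\kappa^{-2}\approx1.36$.
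A release that keeps 90\% of the main-effect information leaves the test fewer than $0.14n$ effective patients, whatever method is used.

A small release is much cheaper than splitting would suggest.
Show the analyst one sign per patient, with probabilities
\begin{equation}
k_\pm=\frac{|\varepsilon\pm t|}{|\varepsilon+t|+|\varepsilon-t|},
\label{eq:sign}
\end{equation}
perturbed slightly so that they stay away from zero.
For $t=1/2$, the formulae in Web Appendix C give $(e_1,e_2)\approx(0.137,0.939)$.
Splitting with the same $e_1$ gives $e_2\approx0.863$.

At the other extreme, releasing all outcomes with the allocations concealed forces $e_2=0$.
The reason can be seen directly.
Suppose that for some patients treatment gives $|\varepsilon|>q$ and control gives $|\varepsilon|\le q$, and that for the others the reverse holds.
The weak null is true, and if the types are mixed at random the data have exactly the working law.
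An analyst who knows the types can nevertheless read every allocation from the residuals $\varepsilon_i$.

\section{Discussion}

The principle that main effects can be inspected for free survives the removal of the outcome model when the covariates span $o(n)$ dimensions.
It needs a little noise in the first stage and a reweighting in the second.
Under the conditions of corollary \ref{cor:iff} it fails beyond that range, even when the data do follow a homoscedastic normal model.

The impossibility results concern protection against every analyst and every weak null.
They do not apply to a test that knows the selection algorithm and can rerun it, or to one that assumes the outcome distribution varies smoothly with the covariates.
They do not require extreme distributions: the null laws in the proofs can have densities uniformly as close to $1$, relative to $P_*$, as one wishes.

Heterogeneity here is on the scale of mean differences, so for a binary outcome the null is a constant risk difference.
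The results are asymptotic, and we have not studied the choice of $\delta$ in trials of realistic size.
When $\gamma_n$ has a limit strictly between $0$ and $1$, theorem \ref{th:threshold} bounds the trade-off, but its exact form remains open.

\begin{thebibliography}{99}
\bibitem{wu} C.-H. Wu and C. C. Holmes. Supervised variable selection in randomised controlled trials prior to exploration of treatment effect heterogeneity: an example from severe malaria. arXiv:1901.03531, 2019.
\bibitem{kooperberg} C. Kooperberg and M. LeBlanc. Increasing the power of identifying gene $\times$ gene interactions in genome-wide association studies. \emph{Genetic Epidemiology}, 32:255--263, 2008.
\bibitem{dai} J. Y. Dai, C. Kooperberg, M. LeBlanc and R. L. Prentice. Two-stage testing procedures with independent filtering for genome-wide gene-environment interaction. \emph{Biometrika}, 99:929--944, 2012.
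\bibitem{burke} J. F. Burke, R. A. Hayward, J. P. Nelson and D. M. Kent. Using internally developed risk models to assess heterogeneity in treatment effects in clinical trials. \emph{Circulation: Cardiovascular Quality and Outcomes}, 7:163--169, 2014.
\bibitem{cox} D. R. Cox. A note on data-splitting for the evaluation of significance levels. \emph{Biometrika}, 62:441--444, 1975.
\bibitem{watson} J. A. Watson and C. C. Holmes. Machine learning analysis plans for randomised controlled trials: detecting treatment effect heterogeneity with strict control of type I error. \emph{Trials}, 21:156, 2020.
\bibitem{chernozhukov} V. Chernozhukov, M. Demirer, E. Duflo and I. Fern\'andez-Val. Generic machine learning inference on heterogeneous treatment effects in randomized experiments, with an application to immunization in India. \emph{Econometrica}, 93, 2025.
\bibitem{tian} X. Tian and J. Taylor. Selective inference with a randomized response. \emph{Annals of Statistics}, 46:679--710, 2018.
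\bibitem{rasines} D. Garc\'ia Rasines and G. A. Young. Splitting strategies for post-selection inference. \emph{Biometrika}, 110:597--614, 2023.
\bibitem{leiner} J. Leiner, B. Duan, L. Wasserman and A. Ramdas. Data fission: splitting a single data point. \emph{Journal of the American Statistical Association}, 120, 2025.
\bibitem{neufeld} A. Neufeld, A. Dharamshi, L. L. Gao and D. Witten. Data thinning for convolution-closed distributions. \emph{Journal of Machine Learning Research}, 25, 2024.
\bibitem{zheng} F. Zheng and Y. Zhang. Fit CATE once: model-assisted randomization tests without sample splitting. arXiv:2605.09116, 2026.
\bibitem{fava} B. Fava. Training and testing with multiple splits: a central limit theorem for split-sample estimators. arXiv:2511.04957, 2025.
\bibitem{he} E. He and Z. Yan. Non-normal limits and joint calibration of cross-fitted heterogeneity tests. arXiv:2611.15333, 2026.
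\bibitem{horvitz} D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. \emph{Journal of the American Statistical Association}, 47:663--685, 1952.
\bibitem{comets} F. Comets and M. Jan\v{z}ura. A central limit theorem for conditionally centred random fields with an application to Markov fields. \emph{Journal of Applied Probability}, 35:608--621, 1998.
\bibitem{deb} N. Deb. Pivotal CLTs for pseudolikelihood via conditional centering in dense random fields. Preprint, 2025.
\bibitem{shah} R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics}, 48:1514--1538, 2020.
\bibitem{berger} R. L. Berger and D. D. Boos. P values maximized over a confidence set for the nuisance parameter. \emph{Journal of the American Statistical Association}, 89:1012--1016, 1994.
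\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{chen} L. H. Y. Chen, L. Goldstein and Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.
\bibitem{vaart} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{luenberger} D. G. Luenberger. \emph{Optimization by Vector Space Methods}. Wiley, 1969.
\end{thebibliography}

\newpage
\appendix
\section*{Supplementary Materials}

Unmarked norms are Euclidean or Frobenius norms, and $C$ denotes constants that do not depend on $n$.

\section{Web Appendix A: Proof of theorem \ref{th:free}}

\subsection*{A limit theorem for conditionally centred sums}

\begin{lemma}\label{lem:clt}
Let $\psi_1,\dots,\psi_n$ be random vectors in $\mathbb R^K$ with $\E\|\sqrt n\,\psi_i\|^8\le C$.
Let $M$ be a random symmetric matrix with unit diagonal and $0\preceq M\preceq\Lambda\,\Id$, where $\Lambda$ is non-random.
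Suppose that there are $\sigma$-fields $\mathcal F_i$ such that $\E[\psi_i\mid\mathcal F_i]=0$, and such that $(1-M_{il})\psi_l$ and $M_{ll'}$ are $\mathcal F_i$-measurable for all $l,l'\ne i$.
For $0<\delta\le1$ and an independent standard normal vector $\zeta$, put
\[
U=\sum_i\psi_i+\sqrt\delta\,\zeta,\qquad V=\sum_{i,l}M_{il}\psi_i\psi_l\tp+\delta\,\Id.
\]
Then $\E\|U\|^2=\E\tr V$.
Moreover, for every unit vector $t$, every $1$-Lipschitz function $F$ and every event $A\in\bigcap_i\mathcal F_i$,
\[
\big|\E\big[1_A\{F(t\tp V^{-1/2}U)-\E F(\zeta_1)\}\big]\big|\le C\delta^{-2}\Lambda^4n^{-1/4}.
\]
\end{lemma}

\noindent Proof:
Adjoin $\zeta$ to each $\mathcal F_i$.
Let $\Psi$ have rows $\psi_l\tp$, let $E_i$ have rows $M_{il}\psi_l\tp$, and put $\psi_{\max}=\max_l\|\psi_l\|$.
Define $U^{(i)}$ and $V^{(i)}$ by using $\Psi-E_i$ in place of $\Psi$.
The $i$th row of $\Psi-E_i$ is zero, so both are $\mathcal F_i$-measurable.
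The differences $D_i=U-U^{(i)}=\sum_lM_{il}\psi_l$ satisfy
\[
\sum_i\psi_iD_i\tp=V-\delta\,\Id,\qquad \sum_i\|D_i\|^2\le\Lambda^2\|\Psi\|^2.
\]
Since $\E[\psi_i\tp U^{(i)}]=0$, the first assertion follows.

Next, $V-V^{(i)}=E_i\tp M\Psi+\Psi\tp ME_i-E_i\tp ME_i$.
As $E_i\tp M\Psi=\sum_lM_{il}\psi_lD_l\tp$,
\[
\sum_i\|E_i\tp M\Psi\|^2\le\Lambda^2\sum_l\|\psi_l\|^2\|D_l\|^2\le\Lambda^4\psi_{\max}^2\|\Psi\|^2.
\]
Also $\|E_i\|^2\le\Lambda^2\psi_{\max}^2$ and $\sum_i\|E_i\|^2\le\Lambda^2\|\Psi\|^2$.
Because $\Lambda\ge1$, these bounds give
\[
\Big(\sum_i\|V-V^{(i)}\|^2\Big)^{1/2}\le3\Lambda^3\psi_{\max}\|\Psi\|.
\]
Put $a=V^{-1/2}t$ and $a^{(i)}=(V^{(i)})^{-1/2}t$.
On matrices $\succeq\delta\,\Id$, the inverse square root is $\frac12\delta^{-3/2}$-Lipschitz in Frobenius norm.
Hence
\begin{equation}
\sum_i\|\psi_i\|\,\|a-a^{(i)}\|\le2\delta^{-3/2}\Lambda^3\psi_{\max}\|\Psi\|^2.
\label{eq:slow}
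\end{equation}

The Stein equation $f'(y)-yf(y)=F(y)-\E F(\zeta_1)$ has a solution with $f$, $f'$ and $f''$ bounded by $2$ \cite[Lemma 2.4]{chen}.
Write $J=a\tp U$ and $J^{(i)}=(a^{(i)})\tp U^{(i)}$.
Conditional centring and Gaussian integration by parts in $\zeta$ give
\[
\E[1_AJf(J)]=\sum_i\E\big[1_A\psi_i\tp\{af(J)-a^{(i)}f(J^{(i)})\}\big]+\delta\,\E[1_A\|a\|^2f'(J)].
\]
Since $J^{(i)}=J-a\tp D_i-(a-a^{(i)})\tp U^{(i)}$, the vector in braces equals $a\,f'(J)\,a\tp D_i$ up to an error of norm at most
\[
C\delta^{-3/2}\|D_i\|^2+C\|a-a^{(i)}\|\,(1+\delta^{-1/2}\|U^{(i)}\|).
\]
The leading terms, together with the term from $\zeta$, sum to $\E[1_Af'(J)\,a\tp Va]=\E[1_Af'(J)]$.
By \eqref{eq:slow}, the total error is at most
\[
C\delta^{-2}\Lambda^3\,\E\big[\psi_{\max}\|\Psi\|^2(1+\|U\|+\Lambda\|\Psi\|)\big].
\]
We have $\E\psi_{\max}^4\le C/n$, $\E\|\Psi\|^8\le C$ and $\E\|U\|^2\le C\Lambda$.
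H\"older's inequality with exponents $4,4,2$ completes the proof. \done

\subsection*{Validity}

Let $\psi_i$, $U$ and $V$ be the quantities of section \ref{sec:fit} with $r_i=\tau_i(Y_i-m_i)-\theta/2$ in place of $\hat r_i$.
We check the conditions of lemma \ref{lem:clt} with $\mathcal F_i=\sigma(W,Z_l:l\ne i)$.

Let $v_i$ be $\tilde S_i/\sqrt\delta$ times the $i$th column of $H$.
Then $w_i=\exp(-v_i\tp\xi-\|v_i\|^2/2)$ and $v_i\tp v_l=d_{il}$.
Given the records $Z$, weighting by $w_i$ shifts $\xi$ to $\xi-v_i$.
This changes $W$ to $W^{(i)}=H(\tilde S^{(i)}+\sqrt\delta\,\xi)$, where $\tilde S^{(i)}$ is $\tilde S$ with its $i$th entry set to zero.
So for integrable $b$ and bounded $F$,
\[
\E[b(Z_i)\,w_i\,F(W,Z_{-i})]=\E[b(Z_i)]\;\E[F(W^{(i)},Z_{-i})].
\]
Under \eqref{eq:null}, both $\tau_i$ and $\tau_iY_i-\theta/2$ have mean zero.
As $x_i$ and $m_i$ are functions of $W$, it follows that $\E[\psi_i\mid\mathcal F_i]=0$.

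For $l\ne i$,
\[
(1-M_{il})w_l=\exp\{-v_l\tp(H\xi+v_i)-\|v_l\|^2/2\},\qquad
\sqrt\delta\,(H\xi+v_i)=W-H\tilde S^{(i)}.
\]
This proves the measurability condition.

Put $\eta=\delta^{-4}\sqrt\rho$.
Since $n^{-1/2}\le\sqrt\rho\le\delta^{50}$, we have $\eta\le\delta^{46}$.
From $|H_{il}|\le(H_{ii}H_{ll})^{1/2}$ and $\sum_lH_{il}^2=H_{ii}$ we obtain
\[
|d_{il}|\le\eta,\qquad\sum_ld_{il}^2\le\eta.
\]
The matrix $(d_{il})$ is positive semidefinite with operator norm at most $\delta^{-2}$.
The absolute row sums of $M-\Id-(d_{il})$ are at most $2\eta$.
Therefore, for large $n$,
\begin{equation}
(1-2\eta)\,\Id\preceq M\preceq2\delta^{-2}\,\Id.
\label{eq:M}
\end{equation}
Finally, $\E[w_i^k\mid Z]=\exp\{k(k-1)d_{ii}/2\}$.
This gives the moment condition, and also $\E[(w_i-1)^2\mid Z]\le2\eta$.

Lemma \ref{lem:clt} now applies, with error $C\delta^{-10}n^{-1/4}\le C\delta^{15}$.
By the Cram\'er--Wold device, part (a) holds for $V^{-1/2}U$.

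It remains to account for the estimation of $\theta$.
The difference $\hat r_i-r_i$ does not depend on $i$ and is $O_P(n^{-1/2})$.
Since $\sum_ix_iw_i=\sum_ix_i(w_i-1)$,
\begin{equation}
\hat U-U=O_P(\sqrt\eta)=O_P(\delta^{23}),\qquad
\hat V-V=O_P(\delta^{-2}n^{-1/2})=O_P(\delta^{48}).
\label{eq:plug}
\end{equation}
Both $V$ and $\hat V$ are $\succeq\delta\,\Id$, and $U=O_P(\delta^{-1})$.
Thus $N-V^{-1/2}U=o_P(1)$, which proves (a).

\subsection*{Efficiency}

For (b), work under $P_*$ and write $S_i=S(Z_i)$.
At most $n\sqrt\rho$ patients have $H_{ii}>\sqrt\rho$, and the others satisfy $|S_i-\tilde S_i|\le\delta|S_i|^3$.
Because $X_j\tp W=X_j\tp\tilde S+\sqrt\delta X_j\tp\xi$,
\[
1-e_{1,n}\le\max_j\Var_*\Big(n^{-1/2}\sum_iX_{ij}(S_i-W_i)\Big)
\le\delta+\delta^2\E_*S^6+C\sqrt\rho\to0.
\]

Take any non-random sequence $x\in\D$.
Now $r_i=\sigma g(Z_i)$, where $\sigma^2=(\sigma_0^2+\sigma_1^2)/2$, so $\E_*[U\mid Z]=\sigma\Delta_x$.
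Using $\E_*U^2=\E_*V$ and $\E[w_iw_l\mid Z]=\exp(d_{il})$, we find
\[
\E_*(U-\sigma\Delta_x)^2=\E_*V-\sigma^2
=\delta+\frac1n\sum_{i,l}x_ix_l\,\E_*\big[r_ir_l\{\exp(d_{il})-1\}\big].
\]
The diagonal terms contribute $O(\eta)$.
So does the error in replacing $\exp(d_{il})-1$ by $d_{il}$ off the diagonal.
What remains is
\[
\frac1{n\delta}\sum_{i\ne l}H_{il}c_ic_l,\qquad c_i=x_i\,\E_*[r_i\tilde S_i].
\]
Since $\E_*[gS]=0$, each $c_i$ is $O(\delta)$, and this sum is $O(\delta)$.
Hence $U-\sigma\Delta_x\to0$ in $L^2$ and $\E_*V\to\sigma^2$.

By \eqref{eq:M}, $V\ge(1-2\eta)\sum_i\psi_i^2$, and the right side tends to $\sigma^2$ in $L^1$.
It follows that $V\to\sigma^2$ in $L^1$.
Thus $N_x=\Delta_x+o_P(1)$.
Quadratic mean differentiability and the bound on the covariates give
\begin{equation}
\log\frac{dQ_{x,h}}{dP_*^n}=h\Delta_x-\frac{h^2}2+o_P(1),\qquad\Delta_x\Rightarrow\mathcal N(0,1),
\label{eq:lan}
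\end{equation}
for every sequence $x\in\D$, and hence uniformly over $\D$.
Le Cam's third lemma \cite[chapter 6]{vaart} yields \eqref{eq:eff} with $e_2=1$.

For (c), note that $r_i=\tau_i(Y_i-\theta T_i+\theta/2-m_i)$.
Condition on $\xi$ and on all the $Y_i-\theta T_i$.
This fixes $W$, $x$, $m$, $w$ and $M$, while the $\tau_i$ remain independent fair signs.
Consequently
\[
\E\Big(U-n^{-1/2}\sum_ix_ir_i\Big)^2=\delta+\frac1n\sum_i\E[x_i^2r_i^2(w_i-1)^2]\to0.
\]
The off-diagonal part of $V$ has second moment $2\E\sum_{i\ne l}M_{il}^2\psi_i^2\psi_l^2=O(\delta^{-4}/n)$.
The diagonal part differs from $n^{-1}\sum_ix_i^2r_i^2$ by $o_P(1)$, because $w_i^2\to1$ in $L^2$ uniformly in $i$.
Together with \eqref{eq:plug}, this proves (c). \done

\section{Web Appendix B: Proof of theorem \ref{th:threshold}}

\subsection*{An information bound after selection}

Let $\mathcal T=\{b\in L^2(P_*):\E_*[b\tau]=\E_*[bg]=0\}$.
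Write $\mathbf g$ and $\mathbf S$ for the vectors with entries $g(Z_i)$ and $S(Z_i)$.

\begin{lemma}\label{lem:bound}
Consider a valid scheme satisfying \eqref{eq:eff}, along a subsequence on which $\op G$ is bounded.
Fix bounded functions $b_1,\dots,b_L\in\mathcal T$, and let $B_i=\sum_\ell c_{i\ell}(W)\,b_\ell(Z_i)$, where $\sum_{i,\ell}\E_*c_{i\ell}^2=O(n)$.
Then, along that subsequence,
\[
e_2\le\liminf_n\frac1n\E_*\big[(\mathbf g-B)\tp G(\mathbf g-B)\big].
\]
\end{lemma}

\noindent Proof:
Draw $x$ uniformly from $\D$, independently of everything else, and put $\Theta_x=n^{-1/2}x\tp B$.
The quantity under the lower limit is $\E_*(\Delta_x-\Theta_x)^2$, and $\E_*\Theta_x^2$ is bounded.
Validity and \eqref{eq:eff} at $h=0$ show that $N_x\Rightarrow\mathcal N(0,1)$.
Pass to a subsequence that realises the lower limit and on which $(N_x,\Delta_x,\Theta_x)$ converges in law to some $(N,\Delta,\Theta)$.

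\emph{Step 1: $\E[N\Delta]\ge\sqrt{e_2}$.}
By \eqref{eq:eff}, \eqref{eq:lan} and Le Cam's third lemma,
\[
\E\big[1\{N>z\}\exp(h\Delta-h^2/2)\big]\ge\Phi(h\sqrt{e_2}-z)\qquad(h\ge0),
\]
with equality at $h=0$.
Differentiating there gives $\E[1\{N>z\}\Delta]\ge\sqrt{e_2}\,\phi(z)$.
Now integrate over $z$, using $\E\Delta=0$ and
\begin{equation}
N=\int\big[1\{N>z\}-\{1-\Phi(z)\}\big]\,dz.
\label{eq:layer}
\end{equation}

\emph{Step 2: $\E[N\Theta]=0$.}
Fix $z$ and put $\alpha=1-\Phi(z)$.
By \eqref{eq:layer} and uniform integrability, it is enough to prove that
\begin{equation}
\E_*\big[(1\{N_x>z\}-\alpha)\,\Theta_x\big]\to0.
\label{eq:orth}
\end{equation}
By linearity we may take $B_i=c_i(W)b(Z_i)$, where either $b\equiv1$, or $b\in\mathcal T$ has $\E_*b=0$ and $|b|\le1$.

In the second case, draw independent fair signs $\omega_i$ and give patient $i$ the law $(1+\omega_ib)P_*$.
For each fixed $\omega$ these laws have fair allocation and satisfy \eqref{eq:null}, because $b$ is orthogonal to $\tau$ and $g$.
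Their moments are at most twice those of $P_*$.
Averaged over $\omega$, the records have law $P_*^n$, and $\E[\omega_i\mid Z]=b(Z_i)$.
When $b\equiv1$, set $\omega_i=1$ and use $P_*$ itself.

Define
\[
A_x=n^{-1/2}\sum_ix_ic_i(W)\omega_i,\qquad
\pi_x=\PP(N_x>z\mid\omega,W),\qquad \pi^+=\max_{x\in\D}\pi_x.
\]
The conditional mean of $A_x$, given the records and all outputs of the scheme, is $\Theta_x$.
So the left side of \eqref{eq:orth} equals $\E[(\pi_x-\alpha)A_x]$.
Since $A_{-x}=-A_x$, it also equals $\E[(\pi_x-\pi^+)A_x]$.

For each fixed $\omega$, choosing the $x$ that maximises $\pi_x$ is a legitimate selection rule.
Validity, applied to the worst $\omega$ for each $n$, gives $\limsup\E\pi^+\le\alpha$.
On the other hand $\E\pi_x\to\alpha$.
Hence $\pi^+-\pi_x$, which lies in $[0,1]$, tends to zero in $L^2$.
As $\E A_x^2\le\op G\,n^{-1}\sum_i\E_*c_i^2$ is bounded, \eqref{eq:orth} follows.

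\emph{Step 3.}
The two steps give $\sqrt{e_2}\le\E[N(\Delta-\Theta)]\le\{\E(\Delta-\Theta)^2\}^{1/2}$.
Fatou's lemma completes the proof. \done

\subsection*{Calculations}

Put $\hat{\mathbf S}=\E_*[\mathbf S\mid W]$.
Then
\begin{equation}
e_{1,n}=\frac1n\E_*[\hat{\mathbf S}\tp G\hat{\mathbf S}],\qquad
1-e_{1,n}=\frac1n\E_*[(\mathbf S-\hat{\mathbf S})\tp G(\mathbf S-\hat{\mathbf S})].
\label{eq:e1}
\end{equation}
Let $\gamma=\limsup\gamma_n$.
We may assume that $\gamma>0$, and we pass to a subsequence with $\gamma_n\to\gamma$.
By the duality of $L^1$ and $L^\infty$, there is a function $b$ with $|b|\le1$, orthogonal to $1$, $\tau$ and $g$, such that $\E_*[bgS]=\kappa_0$.
Set
\[
B_i=(G\hat{\mathbf S})_i\,b(Z_i),\qquad B_i^0=(G\mathbf S)_i\,b(Z_i).
\]
The functions $b$, $g$ and $S$ are centred and the records are independent, so
\[
\E_*[\mathbf g\tp GB^0]=\kappa_0\sum_iG_{ii}^2\ge n\kappa_0.
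\]
We have $\E_*\|G\mathbf g\|^2=\tr G^2\le n/\gamma_n$, and likewise $\E_*\|B\|^2\le n/\gamma_n$.
By \eqref{eq:e1}, $\E_*\|B-B^0\|^2\le n(1-e_{1,n})/\gamma_n$.
Therefore
\[
\frac1n\E_*[\mathbf g\tp GB]\ge\kappa_0-\frac{\sqrt{1-e_{1,n}}}{\gamma_n},\qquad
\frac1n\E_*[B\tp GB]\le\frac1{\gamma_n^2}.
\]
Lemma \ref{lem:bound}, applied to $tB$ with $t\ge0$, gives
\[
e_2\le1-2t\big(\kappa_0-\sqrt{1-e_1}/\gamma\big)+t^2/\gamma^2.
\]
Minimising over $t$ yields $\sqrt{1-e_2}\ge\gamma\kappa_0-\sqrt{1-e_1}$.

If $\kappa_0=0$, then in each arm the outcome satisfies a non-trivial quadratic equation, so it has at most two support points.
For a $0/1$ outcome,
\[
gS\propto\tau+\Big(\frac1{\mu_T}-\frac1{1-\mu_T}\Big)\tau(Y-\mu_T).
\]
This lies in the span of $1$, $\tau$ and $g$ only if the bracket is the same in both arms, which forces $\mu_0=\mu_1$. \done

\section{Web Appendix C: Proof of theorem \ref{th:frontier}}

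Write $F(u;m,\beta)=\E_*[|g-m\tau|\{u+\lambda(S-\beta)^2\}^{1/2}]$.
Call $u\ge0$ \emph{feasible} if $F(u;m,\beta)\ge1$ for all $m$ and $\beta$.
The function $g^2$ is feasible, so $\Gamma(\lambda)\le1$.

\subsection*{Upper bound for all schemes}

Fix $\lambda>0$ and a feasible $u$.
For each $\beta$, consider the set of pairs $(\E_*[\chi g],\E_*[\chi\tau])$ as $\chi$ ranges over functions with $\chi^2\le u+\lambda(S-\beta)^2$.
It is convex and compact, being the image of a weakly compact convex subset of $L^2$.
Its support function at $(y_1,y_2)$ is
\[
\E_*\big[|y_1g+y_2\tau|\{u+\lambda(S-\beta)^2\}^{1/2}\big]\ge|y_1|,
\]
so it contains $(1,0)$.
Subtracting the corresponding $\chi$ from $g$ gives $b_\beta\in\mathcal T$ with
\begin{equation}
(g-b_\beta)^2\le u+\lambda(S-\beta)^2.
\label{eq:cert}
\end{equation}

Take a scheme attaining $(e_1,e_2)$, let $\hat S_i=\E_*[S(Z_i)\mid W]$, and fix $\eta>0$.
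The variables $\hat S_i^2$ are uniformly integrable over all $i$ and $n$.
So there is a fixed finite grid such that the grid point $\beta_i$ nearest to $\hat S_i$ satisfies $\E_*(\hat S_i-\beta_i)^2\le\eta$.
By \eqref{eq:cert},
\[
\E_*\{g(Z_i)-b_{\beta_i}(Z_i)\}^2\le\E_*u+\lambda(1-\E_*\hat S_i^2+\eta).
\]
Bounded functions are dense in $\mathcal T$, because $\mathcal T$ is closed and has finite codimension.
We may therefore replace the finitely many $b_\beta$ by bounded elements of $\mathcal T$, adding at most $\eta$ to the right side.

Apply lemma \ref{lem:bound} with $B_i=b_{\beta_i}(Z_i)$.
By \eqref{eq:e1}, $n^{-1}\sum_i\E_*\hat S_i^2\ge\gamma_ne_{1,n}$.
Since $\gamma_n\to1$ and $\eta$ is arbitrary, we obtain $e_2\le\E_*u+\lambda(1-e_1)$.
Taking the infimum over $u$ proves the upper bound in (a).

\subsection*{What a mask attains}

Under a null sequence, $\vartheta_0=\E g(Z_i)$ does not depend on $i$.
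It lies in the interval in \eqref{eq:maskstat} with probability tending to one.
If $W_i$ denotes what is shown for patient $i$, then for each letter $\ell$,
\[
\E\Big[1\{W_i=\ell\}\,\frac{g(Z_i)-\vartheta_0-m_\ell\tau_i}{k_\ell(Z_i)}\Big]
=\E[g(Z_i)-\vartheta_0-m_\ell\tau_i]=0.
\]
Hence $\E[\psi_i(\vartheta_0)\mid W,Z_{-i}]=0$ for every selection rule.
Lemma \ref{lem:clt} with $M=\Id$ shows that the scheme is valid.

For any constants $\beta_\ell$, put
\[
a=\sum_\ell a_\ell,\qquad
v=\sum_\ell\E_*\frac{a_\ell^2(g-m_\ell\tau)^2}{k_\ell},\qquad
R=\sum_\ell\E_*[k_\ell(S-\beta_\ell)^2].
\]
The pairs $(Z_i,W_i)$ are independent, so $e_{1,n}=1-\E_*\Var_*\{S(Z_1)\mid W_1\}\ge1-R$.

Suppose that $a>0$, and take a non-random $x\in\D$ under $P_*$.
The coefficient of $\vartheta$ in $\sum_i\psi_i(\vartheta)$ is $O_P(1)$, because $\sum_ix_i=0$.
Thus $N_x=v^{-1/2}\sum_i\psi_i(0)+o_P(1)$, and the leading term has covariance $a/\sqrt v$ with $\Delta_x$.
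By \eqref{eq:lan}, the mask satisfies \eqref{eq:eff} with $e_2=a^2/v\ge2a-v$.
If $a=0$, then $N_x=\zeta$ and \eqref{eq:eff} holds with $e_2=0$.

Let $\mathcal C$ be the set of pairs $(1-R,\,2a-v)$ with $v<\infty$, where the $k_\ell$ are now allowed to vanish and $0/0=0$.
Replacing $k_\ell$ by $(1-\eta)k_\ell+\eta/L$ raises $v$ and $R$ by at most $O(\eta)$.
So masks do as well as any point of $\mathcal C$, up to an arbitrarily small error.
The set $\mathcal C$ contains $(1,0)$ and $(0,1)$.
It is convex: to mix two of its points, join their alphabets and multiply each $k_\ell$ and $a_\ell$ by its mixing weight.

By the separation theorem, applied to the closure of $\mathcal C-[0,\infty)^2$, part (a) will follow once we show that
\begin{equation}
\sup\,(2a-v-\lambda R)\ge\Gamma(\lambda)\qquad\text{for every }\lambda>0.
\label{eq:dual}
\end{equation}

\subsection*{Constructing nearly optimal masks}

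We first reduce \eqref{eq:gamma} to finitely many constraints.
Put $c=\inf_m\E_*|g-m\tau|$, which is positive because $\tau g$ is not constant.
Minkowski's inequality gives, for $\eta>0$,
\begin{equation}
F(u+\eta;m,\beta)^2\ge F(u;m,\beta)^2+\eta\,(\E_*|g-m\tau|)^2.
\label{eq:mink}
\end{equation}
Since $\E_*|g-m\tau|\ge|m|$, the right side is at least $1$ when $|m|\ge\eta^{-1/2}$.
For smaller $|m|$ it is at least $1$ once $|\beta|$ is large, because $F(u;m,\beta)\ge\sqrt\lambda\,(c|\beta|-\sqrt{1+m^2})$.

On the remaining rectangle, $F(u;\cdot,\cdot)$ is Lipschitz uniformly over $u$ with $\E_*u\le1$.
Choose a finite net $(m_\ell,\beta_\ell)$ so fine that, for such $u$, $F\ge1$ on the net implies $F^2\ge1-\eta c^2$ on the rectangle.
By \eqref{eq:mink}, $u+\eta$ is then feasible.
Hence the value $\Gamma_0$ of \eqref{eq:gamma} with only the net constraints satisfies $\Gamma_0\ge\Gamma(\lambda)-\eta$.

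This reduced problem is convex, and a large constant $u$ satisfies its finitely many constraints strictly.
The Lagrange multiplier theorem \cite[section 8.3]{luenberger} therefore provides $a_\ell\ge0$ such that
\[
\Gamma_0=2\sum_\ell a_\ell+\inf_{u\ge0}\E_*\Big[u-2\sum_\ell A_\ell\sqrt{u+q_\ell}\Big],
\]
where $A_\ell=a_\ell|g-m_\ell\tau|$ and $q_\ell=\lambda(S-\beta_\ell)^2$.
Let $u_0\ge0$ minimise the bracket pointwise.
It is at most $(\sum_\ell A_\ell)^2$, so it is integrable.
Define
\[
k_\ell=\frac{A_\ell}{\sqrt{u_0+q_\ell}},
\]
with $k_\ell=0$ where $A_\ell=0$.
The first-order condition for $u_0$ says that $\sum_\ell k_\ell\le1$, with equality where $u_0>0$.
Consequently
\[
\sum_\ell\Big(\frac{A_\ell^2}{k_\ell}+q_\ell k_\ell\Big)=2\sum_\ell A_\ell\sqrt{u_0+q_\ell}-u_0.
\]
Taking expectations gives $2a-v-\lambda R=\Gamma_0$.
This proves \eqref{eq:dual} and part (a).

For (b), the inequality is trivial if $\kappa=0$.
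Otherwise $u=0$ is feasible for $\lambda=\kappa^{-2}$, so $\Gamma(\kappa^{-2})=0$ and the inequality follows from (a).
Now suppose that $\lambda\kappa^2<1$.
Then $F(0;m,\beta)<1$ for some $m$ and $\beta$, while every feasible $u$ satisfies
\[
1\le F(0;m,\beta)+\{(1+m^2)\,\E_*u\}^{1/2}.
\]
Thus $\Gamma(\lambda)>0$.
By \eqref{eq:dual}, some mask has $e_1+e_2/\lambda>1$.
So no constant $1/\lambda>\kappa^2$ can replace $\kappa^2$. \done

\subsection*{Normal outcomes: proof of corollary \ref{cor:normal}}

Here $\kappa=\inf_{m,\beta}A(m,\beta)$, where $A(m,\beta)=\E|(\varepsilon-m)(\varepsilon-\beta)|$.
The function $\operatorname{sign}(\varepsilon^2-q^2)$ is orthogonal to $1$ and $\varepsilon$.
Therefore
\[
A(m,\beta)\ge\E[\varepsilon^2\operatorname{sign}(\varepsilon^2-q^2)]=4q\phi(q),
\]
with equality at $m=-\beta=q$.

For the probabilities \eqref{eq:sign}, take $a_+=a_-$, $m_\pm=\mp t$ and $\beta_\pm=\pm\E[\varepsilon(k_+-k_-)]$.
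Direct calculation gives
\[
1-R=\{\E\min(\varepsilon^2/t,\,t)\}^2\sim t^2,\qquad
\frac{a^2}{v}=\frac1{\E\max(\varepsilon^2,t^2)}=1-O(t^3)
\]
as $t\to0$.
So a loss $1-e_2=O(e_1^{3/2})$ can be achieved.

For the reverse bound, take $u=(1-\lambda)\varepsilon^2$ with $\lambda\le1/2$ small, and put $y=\lambda\beta$.
Then $u+\lambda(\varepsilon-\beta)^2=(\varepsilon-y)^2+(1-\lambda)y^2/\lambda$.
As in \eqref{eq:mink}, and using $(\E|\varepsilon-m|)^2\ge2/\pi$,
\[
F(u;m,\beta)^2\ge A(m,y)^2+\frac{y^2}{\pi\lambda}.
\]
This is at least $1$ unless $|y|\le\sqrt{\pi\lambda}$, which we now assume.
For $|m|\le1$, the negative part of the quadratic between its roots gives
\[
A(m,y)\ge1+my+c_1|m-y|^3,\qquad c_1=\phi(1)/3.
\]
For $|m|\ge1$, convexity in $m$ then gives $A(m,0)\ge1+c_1|m|$.
Hence $A(m,y)\ge A(m,0)-2|my|\ge1$ when $\lambda$ is small.
For $|m|\le1$, put $s=m-y$.
From $A^2\ge2A-1$ and $my\ge sy$,
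\[
F^2\ge1+2sy+\frac{y^2}{\pi\lambda}+2c_1|s|^3\ge1-\pi\lambda s^2+2c_1|s|^3\ge1-C\lambda^3.
\]
By \eqref{eq:mink}, $u+C\lambda^3$ is feasible for a larger constant $C$, so $\Gamma(\lambda)\le1-\lambda+C\lambda^3$.
Theorem \ref{th:frontier} gives $1-e_2\ge\lambda e_1-C\lambda^3$.
Taking $\lambda$ to be a small multiple of $\sqrt{e_1}$ shows that $1-e_2$ is at least a constant multiple of $e_1^{3/2}$. \done

\end{document}
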